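# The price of dependence in the estimation of the stationary density of a Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating the stationary density of a Markov chain whose speed of ergodicity is geometric, stretched exponential, or polynomial of any order. We treat every $L^p$ loss and every Besov ball $B^s_{r,\infty}$ with $s>d/r$. The bounds match up to constants, except on one critical surface where they match up to a logarithmic factor. The rates differ from those of independent data in a large region. In particular, geometric ergodicity costs a second logarithm in sup norm, and for $r=p\ge2$ the threshold for the independent rate is the mixing exponent $p/2$. One estimator adapts to the smoothness for all losses at once, and we prove that the logarithmic price it pays in one zone is unavoidable. We also prove that simultaneous adaptation to the smoothness and to the speed of ergodicity is impossible in general.

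## 1. Introduction

Since Roussas (1969) and Rosenblatt (1970), most work on estimating a stationary density has looked for conditions under which the dependence can be neglected. The benchmark is the independent case, for which Donoho et al. (1996) describe the $L^p$ rates over Besov balls. Viennet (1997) shows that linear estimators keep the independent rate on $B^s_{p,\infty}$, $p\ge2$, when the mixing coefficients satisfy $\sum k^{p-2}\beta_k<\infty$. Tribouley and Viennet (1998) give an adaptive procedure for $\beta$-mixing data. For geometrically ergodic chains, Clémençon (1999) reaches the independent rate adaptively up to a logarithm. Lacour (2008; see also the erratum of 2012) removes this logarithm for the $L^2$ loss by model selection. These adaptive procedures involve constants that depend on the chain, which Lacour regards as the cost of dependence.

In other settings, the known upper bounds are slower than for independent data. When $\beta_k$ is of order $k^{-\theta}$ with $\theta<1$, Dedecker and Merlevède (2017), who work with a weaker coefficient, obtain the $L^1$ rate $n^{-\theta s/(2s+1)}$. The uniform bounds of Bertail and Portier (2019) for kernel estimators contain an extra logarithm if the regeneration time has an exponential moment, and a larger power of the bandwidth if it has a polynomial moment. Azaïs et al. (2018) avoid such losses through an additional assumption on the return times. To our knowledge, the lower bounds available for these problems are those of the independent case. They do not tell which losses are real.

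Our purpose is to find the exact rates. Here are three consequences of the main theorem, in dimension $d$.

- Under geometric ergodicity, the minimax sup norm rate on a Hölder ball is $(\log^2 n/n)^{s/(2s+d)}$. The independent rate cannot be reached.
- If $\beta_k\lesssim k^{-\theta}$, the independent $L^p$ rate on $B^s_{p,\infty}$, with $2\le p<\infty$ and $s>d/p$, holds for $\theta>p/2$ and fails for $\theta<p/2$. Viennet's condition requires $\theta>p-1$.
- For $\theta<1$, the minimax $L^2$ rate on $B^s_{2,\infty}$ is that of $n^{2\theta/(1+\theta)}$ independent observations. A variance computation only gives $n^\theta$.

The upper bounds rest on a control of the *decreasing rearrangement* of the errors on the wavelet coefficients. A chain can linger in some small sets, but the mixing condition prevents it from doing so in many of them. This idea refines Viennet's variance inequality, and its proof uses coupling as in the Fuk–Nagaev inequalities of Rio (2017). Our adaptive estimator combines the median-of-means method of Lugosi and Mendelson (2019) with the sorted thresholding of Bogdan et al. (2015), analysed in the manner of Donoho (1995). The lower bounds use renewal processes, a source of extremal examples since Davydov (1973). We hide their clocks in the fine structure of the state space, so that the observed sequence is itself a Markov chain.

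Section 2 gives the assumptions. Section 3 states the minimax rates and the results on adaptation. All proofs are in Section 4.

## 2. The framework

### 2.1. Assumptions on the Markov chain

We observe $X_1,\dots,X_n$ from a Markov chain on $\mathbb R^d$ with kernel $P$ and invariant probability $\mu$. Put
$$\beta_k=\int\|P^k(x,\cdot)-\mu\|_{TV}\,\mu(dx),$$
where the total variation distance is the supremum over events. We assume the following.

- **A1.** The chain is stationary.
- **A2.** The restriction of $\mu$ to $[0,1]^d$ has a density $f\le F$, where $F\ge2$ is fixed.
- **A3.** For all $k\ge1$, $\beta_k\le\bar\beta_k$, where either
$$\text{(P)}\quad\bar\beta_k=Bk^{-\theta},\qquad\text{or}\qquad\text{(E)}\quad\bar\beta_k=B\exp(-bk^\eta).$$
Here $B,b,\theta>0$ and $0<\eta\le1$. Under (E) we use the convention $1/\theta=0$.

The $\beta_k$ are the absolute regularity coefficients of the sequence (Davydov, 1973). Our upper bounds use only this fact, so they hold for all stationary $\beta$-mixing sequences satisfying A2 and A3.

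### 2.2. Examples of chains

A stationary geometrically ergodic chain satisfies (E) with $\eta=1$ (Nummelin and Tuominen, 1982). This covers the sampled diffusions, nonlinear autoregressions and ARCH processes considered by Lacour (2008). Condition (P) arises from polynomial drift conditions (Jarner and Roberts, 2002). For $\theta\le1$ it allows long memory.

### 2.3. Assumptions on the density

Fix $1\le p,r\le\infty$ and $s>d/r$, and write $\alpha=s/d$. Let $(\psi_\lambda)$ be a tensor product orthonormal wavelet basis of $L^2([0,1]^d)$, of regularity larger than $s$ (Cohen et al., 1993). Its levels $\Lambda_j$, $j\ge0$, have cardinalities $D_j\asymp2^{jd}$, and $\Lambda_0$ indexes the scaling functions.

For $\lambda\in\Lambda_j$, set $\varphi_\lambda=D_j^{-1/2}\psi_\lambda$, extended by zero outside the cube. For some $C_0$,
$$\sum_{\lambda\in\Lambda_j}|\varphi_\lambda|\le C_0,\qquad\int|\varphi_\lambda|\le C_0/D_j.\tag{1}$$
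For $j\ge1$ these functions have integral zero and supports of volume at most $C_0/D_j$. At least $D_j/C_0$ of them have pairwise disjoint supports.

We write $f=\sum a_\lambda\varphi_\lambda$, where $a_\lambda=D_j\int f\varphi_\lambda$, and $a_j=(a_\lambda)_{\lambda\in\Lambda_j}$. For $z\in\mathbb R^{\Lambda_j}$, let $|z|_p=(D_j^{-1}\sum|z_\lambda|^p)^{1/p}$. Interpolating between $p=1$ and $p=\infty$, we get from (1)
$$\Big\|\sum_{\lambda\in\Lambda_j}z_\lambda\varphi_\lambda\Big\|_p\le C_0|z|_p,\qquad|a_j|_p\le C_0\|f\|_p.\tag{2}$$

- **A4.** $\|f\|_{s,r}:=\sup_jD_j^\alpha|a_j|_r\le R$, where $R>\|1\|_{s,r}$ is fixed.

The norm $\|\cdot\|_{s,r}$ is equivalent to that of $B^s_{r,\infty}([0,1]^d)$. We denote by $\mathcal C$ the class of chains satisfying A1–A4, and we study
$$\mathcal R_n=\inf_{\hat f}\sup_{\mathcal C}\mathbb E\|\hat f-f\|_p.$$
All statements are for $n$ large enough. Constants, including those in $\lesssim$ and $\asymp$, depend only on the fixed parameters and the basis.

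## 3. Estimation of the stationary density

### 3.1. Errors on the empirical coefficients

Put $\kappa=\max(2,1+1/\theta)$. Let $N=n$, except under (P) with $\theta=1$, where $N=n/\log n$. For $0<t\le1$, define
$$H(t)=t^{-1/\theta}\ \text{ under (P)},\qquad H(t)=L(t)^{1/\eta}\ \text{ under (E)},$$
where $L(t)=1+1/\eta+\log(1/t)$. One may think of $H(t)$ as the time for which the chain can linger in a set of mass $t$. Define also
$$\omega(t,x)=t\Big(\frac{xH(t)}{Nt}\Big)^{1/\kappa}+\Big(\frac xN\Big)^{\theta/(1+\theta)},$$
the second term being omitted under (E).

We use the levels $\mathcal J_n=\{j:D_j\le ne^{-\sqrt{\log n}}\}$. Given $j$ and $1\le m\le D_j$, we always write $t=m/D_j$. We put $m^\sharp=m$ under (P) and $m^\sharp=mL(t)$ under (E).

Let $U_m$ be the set of vectors of $\{-1,0,1\}^{\Lambda_j}$ with exactly $m$ nonzero entries, and set
$$\langle u,z\rangle=D_j^{-1}\sum_\lambda u_\lambda z_\lambda,\qquad\|z\|_{(m)}=\max_{u\in U_m}\langle u,z\rangle.$$
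Thus $\|z\|_{(m)}/t$ is the average of the $m$ largest $|z_\lambda|$.

**Proposition 1.** *Let $n/\log^2n\le n'\le n$. Let $Y_1,\dots,Y_{n'}$ have a common law $\mu$ satisfying A2. Suppose that the absolute regularity coefficient between $(Y_l)_{l\le i}$ and $(Y_l)_{l\ge i+k}$ is at most $\bar\beta_k$ for all $i,k$. Put $\hat a_\lambda=(D_j/n')\sum_i\varphi_\lambda(Y_i)$. Then, for $j\in\mathcal J_n$ and $1\le m\le D_j$,*
$$\mathbb E\|\hat a_j-a_j\|_{(m)}\le C\,\omega(t,m^\sharp n/n'),\qquad\max_{u\in U_m}\mathbb E|\langle u,\hat a_j-a_j\rangle|\le C\,\omega(t,n/n').$$
*The constant $C$ depends only on $F$, the basis and the constants of A3.*

### 3.2. Minimax rates

Define
$$\gamma_1=\frac{\alpha}{\kappa\alpha+1},\qquad\gamma_2=\frac{\alpha-1/r+1/p}{\kappa(\alpha-1/r)+1+1/\theta},\qquad\gamma=\min(\gamma_1,\gamma_2).$$
The difference $\gamma_2-\gamma_1$ has the sign of
$$\frac{\kappa\alpha+1}p-\frac1r-\frac\alpha\theta.$$
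We speak of the *dense* zone if $\gamma_1<\gamma_2$, of the *sparse* zone if $\gamma_2<\gamma_1$ or $p=\infty$, and of the *critical* zone otherwise.

Let $N'=N/\log n$ under (P) and $N'=n/(\log n)^{1+1/\eta}$ under (E). Set
$$\rho_n=\begin{cases}N^{-\gamma_1}&\text{in the dense zone},\\ N^{-\gamma_2}&\text{in the other zones, under (P)},\\ (N')^{-\gamma_2}&\text{in the other zones, under (E)}.\end{cases}$$

**Theorem 1.** *In the dense and sparse zones, $\mathcal R_n\asymp\rho_n$. In the critical zone, $\rho_n\lesssim\mathcal R_n\lesssim\rho_n\log^4n$.*

*The lower bounds remain true if $\mathcal C$ is restricted to irreducible, aperiodic, geometrically ergodic chains on $[0,1]^d$ which have a transition density and an atom of stationary mass at least $1/2$.*

For $d=1$, each of the chains in the last sentence satisfies Assumptions A1–A5 of Lacour (2008). Their transition densities are bounded, but not uniformly in $n$. A uniform bound on the transition or joint densities defines a smaller class, to which these lower bounds need not apply.

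The following cases are read off from the theorem.

**Corollary 1.**

1. *For $p=r<\infty$, under (P), $\mathcal R_n\asymp n^{-s/(2s+d)}$ if $\theta>\max(1,p/2)$. The rate is polynomially slower if $\theta<\max(1,p/2)$.*
2. *For $p=r=2$ and $\theta<1$, $\mathcal R_n\asymp n^{-\frac{2\theta}{1+\theta}\frac s{2s+d}}$.*
3. *For $p=r=\infty$,*
$$\mathcal R_n\asymp\begin{cases}\big((\log n)^{1+1/\eta}/n\big)^{s/(2s+d)}&\text{under (E)},\\ n^{-s/(2s+d+d/\theta)}&\text{under (P), }\theta>1,\\ N^{-\frac\theta{1+\theta}\frac s{s+d}}&\text{under (P), }\theta\le1.\end{cases}$$

### 3.3. Adaptive estimation

We now define an estimator that uses $F$ and the bound in A3, but none of $s,r,R,p$. As usual, the basis is fixed and $s$ ranges below its regularity.

Fix $k_0\ge16$. Let $Q$ be the smallest odd integer with $Q\ge k_0\log n$, and let $n'=\lfloor n/(2Q)\rfloor$. For $1\le k\le Q$, let $\hat a^{(k)}$ be the empirical coefficients computed from the observations with indices $2(k-1)n'+1,\dots,(2k-1)n'$. For a constant $K$, put
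$$\Omega_j(m)=K\{\omega(t,m^\sharp)+\omega(t,\log n)\},\qquad\mathcal K_j=\{z:\|z\|_{(m)}\le\Omega_j(m)\text{ for all }m\}.$$

*First step.* For $j\in\mathcal J_n$, let $y_j$ minimize over $z\in\mathbb R^{\Lambda_j}$ the contrast
$$\max_m\max_{u\in U_m}\frac{|\operatorname{median}_k\langle u,\hat a_j^{(k)}-z\rangle|}{\Omega_j(m)}.\tag{3}$$

*Second step.* Let $\tilde a_j=y_j-\Pi_jy_j$, where $\Pi_j$ is the Euclidean projection onto $\mathcal K_j$.

*Third step.* Let $\tilde f$ be the function $\sum_{j\in\mathcal J_n}\sum_{\lambda\in\Lambda_j}\tilde a_\lambda\varphi_\lambda$, truncated to take values in $[0,F]$.

Minimizers are chosen measurably. We make no claim about the computational cost of the first step.

**Theorem 2.** *Let $K\ge K_0$, where $K_0$ depends only on $k_0$, $F$, the basis and the constants of A3. Then*
$$\sup_{\mathcal C}\mathbb E\|\tilde f-f\|_p\lesssim\tilde\rho_n:=\begin{cases}N^{-\gamma_1}&\text{in the dense zone},\\ (N')^{-\gamma_2}&\text{in the sparse zone},\\ (N')^{-\gamma_2}\log^2n&\text{in the critical zone}.\end{cases}$$
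*More precisely, uniformly over $\mathcal C$,*
$$\mathbb P(\|\tilde f-f\|_p>C\tilde\rho_n)\le Cn^{1-k_0/8}+Q\bar\beta_{n'}.\tag{4}$$

Outside the critical zone, $\tilde f$ is thus minimax with no logarithmic loss, except in the sparse zone under (P), where $N$ is replaced by $N/\log n$.

**Remark 1.** The loss is at most $F$. Hence (4), with $k_0$ large enough, also gives $\mathbb E\|\tilde f-f\|_p^q\lesssim\tilde\rho_n^q$ whenever $q\gamma<\theta$, and for any given $q$ under (E). Since $\gamma<1/2$, the threshold in Corollary 1(1) is the same for the risk $\mathbb E\|\hat f-f\|_p^p$ used by Viennet (1997).

### 3.4. Limits of adaptation

Assume (P). Let $\mathcal U$ be the class of chains satisfying A1 and (P) with $f\equiv1$. It is contained in $\mathcal C$ whatever the smoothness parameters. Let $\mathcal C_{\rm iid}$ be the class of independent sequences in $\mathcal C$.

**Theorem 3.**

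1. *In the sparse zone, suppose that $\sup_{\mathcal U}\mathbb E\|\hat f-f\|_p=O(n^{-\gamma'})$ for some $\gamma'>\gamma_2$. Then $\sup_{\mathcal C}\mathbb E\|\hat f-f\|_p\gtrsim(N')^{-\gamma_2}$.*
2. *Every estimator satisfies*
$$\sup_{\mathcal C_{\rm iid}}\mathbb E\|\hat f-f\|_p+\sup_{\mathcal U}\mathbb E\|\hat f-f\|_p\gtrsim n^{-\gamma_3},\qquad\gamma_3=\frac\theta{1+\theta}\,\frac{\alpha-1/r+1/p}{\alpha-1/r+1}.$$

The hypothesis of the first part holds for any estimator that is minimax, even up to logarithms, for a larger value of $s$. The logarithm in the sparse zone of Theorem 2 is therefore necessary. This is the phenomenon found by Lepski (1990) for pointwise estimation, occurring here for global losses.

For the second part, suppose that $p>1$ and that $\gamma_3$ is smaller than the exponent of the independent case, which is $\gamma$ computed with $1/\theta=0$. Then $\gamma_3<1/\kappa$, while the minimax exponent under (P) tends to $1/\kappa$ as the smoothness grows. So no estimator is within logarithmic factors of optimal both for independent data of smoothness $s$ and for very smooth densities under (P). This happens in each of the following cases:

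- $p=r=\infty$ and $s(\theta-1)<d$, which is possible for every $\theta$;
- $p=r=2$ and $\theta<1$;
- $p=2$, $r=1$, $\theta<2$ and $s$ close to $d$.

In these cases an adaptive procedure must be given information on the dependence. Liu and Gao (2019) found an analogous obstruction for contaminated independent data. The theorem says nothing about the need to know the constants $B$ and $b$.

## 4. Proofs

### 4.1. Standard tools

We use Berbee's (1979) coupling in the following form. Given random vectors $V_1,\dots,V_k$, one can construct, on an enlarged space, independent $V_i^*$ with the same laws as the $V_i$, such that $\mathbb P(V_i\ne V_i^*)$ is at most the absolute regularity coefficient between $(V_1,\dots,V_{i-1})$ and $V_i$.

Let $S$ be a sum of independent centered variables bounded in absolute value by $M$, with total variance at most $v$. The inequalities of Bernstein and Bennett give
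$$\mathbb P(|S|>y)\le2\exp\Big(-\frac{y^2}{2v+2My/3}\Big),\qquad\mathbb P(|S|>y)\le2\Big(\frac{ev}{My}\Big)^{y/M}.\tag{5}$$
For these, and for the symmetrization, contraction and bounded differences inequalities, see Boucheron et al. (2013). For the lemmas of Le Cam, Assouad and Fano, see Tsybakov (2009, Chapter 2).

### 4.2. Proof of Proposition 1

Consider functions $g_1,\dots,g_{D'}$ with $\sum|g_i|\le1$ and $\mu|g_i|\le Fh$, where $D'h\le1$. Let $m'\le D'$ satisfy $m'h=t$. We bound
$$Z=\mathbb E\max_{|A|=m'}\sum_{i\in A}\Big|\frac1{n'}\sum_{l=1}^{n'}\big(g_i(Y_l)-\mu g_i\big)\Big|.$$
The first assertion corresponds to the family $(\varphi_\lambda/C_0)$, with $h=1/D_j$ and $m'=m$. The second corresponds to the single function $\sum u_\lambda\varphi_\lambda/C_0$, with $h=t$ and $m'=D'=1$. Put $\varepsilon=m'/n'\le1$.

*First step: coupling.* Cut the sample into consecutive blocks of length $\ell$, the last one possibly shorter. Apply Berbee's coupling separately to the odd and to the even blocks. Since $\sum|g_i|\le1$, this changes $Z$ by at most $2\bar\beta_\ell$. It is enough to treat one parity. Let $S_i$ be the centered sum of $g_i$ over the coupled blocks of that parity, and let $v_i$ be its variance. The independent summands of $S_i$ are bounded by $2\ell$.

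*Second step: the ordered variances.* For every set $A$ and every $k\ge0$, with $\bar\beta_0=1$,
$$\sum_{i\in A}|\operatorname{Cov}(g_i(Y_l),g_i(Y_{l+k}))|\le\min(F|A|h,\,2\bar\beta_k).$$
The first bound follows from $\operatorname{Var}g_i(Y_l)\le Fh$. The second holds because $\sum_i\pm g_i(x)g_i(y)$ is bounded by $1$ for every choice of signs.

Number the functions so that $v_1\ge v_2\ge\cdots$. Taking $A=\{1,\dots,i\}$ gives
$$v_i\lesssim\frac{n'}i\sum_{k<\ell}\min(ih,\bar\beta_k).$$
The last sum is $\lesssim ihH(ih)$ under (E) or if $\theta>1$. It is $\lesssim\log n$ if $\theta=1$, and $\lesssim\ell^{1-\theta}$ if $\theta<1$. In these three cases, set respectively
$$V=tH(t)/\varepsilon,\qquad V=(\log n)/\varepsilon,\qquad V=\ell^{1-\theta}/\varepsilon.$$
Then
$$v_i\lesssim V\,m'/i\quad(i\le m'),\qquad v_i\lesssim V(m'/i)^{\min(1,1/\theta)}\quad(i>m').\tag{6}$$
Under (E), the first bound uses $L(ih)\le L(t)(1+\log(m'/i))$.

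For any $y_0>0$,
$$\max_{|A|=m'}\sum_{i\in A}|S_i|\le\sum_{i\le m'}|S_i|+m'y_0+\sum_{i>m'}(|S_i|-y_0)_+.\tag{7}$$
By (6), the first sum has expectation $\lesssim m'\sqrt V$.

*Third step: case (P).* Take $\ell=\lceil\varepsilon^{-1/(1+\theta)}\rceil$, $q=2\max(1,\theta)$ and $y_0=\sqrt V+2q\ell$. For $y\ge y_0$ we may apply the second inequality of (5) with $M=y/q\ge2\ell$. This gives $\mathbb P(|S_i|>y)\le2(eqv_i/y^2)^q$. Hence, for $i>m'$,
$$\mathbb E(|S_i|-y_0)_+\lesssim y_0(v_i/y_0^2)^q\lesssim y_0(m'/i)^2.$$
It follows from (7) that
$$Z\lesssim\varepsilon(\sqrt V+\ell)+\bar\beta_\ell\lesssim\varepsilon\sqrt V+\varepsilon^{\theta/(1+\theta)}.$$
When $\theta<1$, we have $V\le\ell^2$. For every $\theta$, we thus obtain $Z\lesssim\omega(t,n\varepsilon)$, as required.

*Fourth step: case (E).* Take $\ell\asymp(\log n)^{1/\eta}$ with $\bar\beta_\ell\le1/n$. Put $x=\log(eD'/m')$ and $y_0=C(\sqrt{Vx}+\ell x)$, with $C$ large. The first inequality of (5) gives $\mathbb E(|S_i|-y_0)_+\lesssim y_0e^{-x}$ for $i>m'$. Since $D'e^{-x}\le m'$,
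$$Z\lesssim\sqrt{\varepsilon x\,tH(t)}+\varepsilon\ell x.$$
The ratio of the second term to the first is at most $\ell\sqrt{x/(n'h)}$. It tends to zero uniformly, because $n'h\ge e^{\sqrt{\log n}}/\log^2n$. So $Z\lesssim\omega(t,n\varepsilon x)$. Finally, $x\le L(t)$ for the first assertion and $x=1$ for the second. ∎

### 4.3. Proof of Theorem 1: upper bounds

Let $\mathcal I$ be the set of pairs $(j,m)$ with $j\in\mathcal J_n$ and $m\in\{1,2,4,\dots\}$, $m\le D_j$. If $p=\infty$, we keep only $m=1$. There are $O(\log^2n)$ pairs.

Grouping the entries of ranks $m$ to $2m-1$ shows that
$$|z|_p\le\sum_{m:(j,m)\in\mathcal I}t^{1/p}\,\|z\|_{(m)}/t.\tag{8}$$
By Hölder's inequality,
$$|z|_r\le RD_j^{-\alpha}\quad\Longrightarrow\quad\|z\|_{(m)}/t\le R\,D_j^{-\alpha}t^{-1/r}.\tag{9}$$
Note that $D_j^{-\alpha}t^{-1/r}\le1$, since $\alpha>1/r$.

By (2) and A4, the part of $f$ carried by the levels outside $\mathcal J_n$ has $L^p$ norm at most $n^{-\alpha'+o(1)}$, where $\alpha'=\alpha-(1/r-1/p)_+$. We have $\alpha'>\gamma_2$ if $p\ge r$, and $\alpha'>\gamma_1$ otherwise. This part is therefore $o(\rho_n)$, and we omit it from now on.

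For $M\ge2$, put
$$\Gamma_M(j,m)=t^{1/p}\min\big\{D_j^{-\alpha}t^{-1/r},\ (D_jt^{-1/\theta}/M)^{1/\kappa}\big\}.$$

**Lemma 1.** *We have $\Gamma_M\le M^{-\gamma}$. Outside the critical zone there exist $c>0$ and $(x_*,y_*)$, with $y_*=0$ in the dense zone, such that on $\mathcal I$*
$$\Gamma_M\le M^{-\gamma}e^{-c\,d_M},\qquad d_M(j,m)=|\log D_j-x_*\log M|+|\log(1/t)-y_*\log M|.$$
*Moreover, for all $0<t\le1$,*
$$t^{1/p}\min\big\{t^{\alpha-1/r},\ (t^{-1-1/\theta}/M)^{1/\kappa}\big\}\le M^{-\min(\gamma_2,1/\kappa)}.\tag{10}$$

*Proof.* Write $D_j=M^x$ and $t=M^{-y}$, so that $0\le y\le x$. Then $\Gamma_M=M^{G(x,y)}$, where
$$G(x,y)=-y/p+\min\{-\alpha x+y/r,\ (x+y/\theta-1)/\kappa\}.$$
The two terms of the minimum agree on the segment joining $(1/(\kappa\alpha+1),0)$ to $(x_2,x_2)$, where $1/x_2=\kappa(\alpha-1/r)+1+1/\theta$. This segment cuts the cone $0\le y\le x$ into a triangle and an unbounded polygon. The function $G$ is affine on each. On the polygon it strictly decreases in the directions $(1,0)$ and $(1,1)$.

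The values of $G$ at the origin and at the two ends of the segment are $-1/\kappa$, $-\gamma_1$ and $-\gamma_2$. Since $\gamma_1<1/\kappa$, the maximum is $-\gamma$. If $\gamma_1\ne\gamma_2$, it is attained at a single vertex, and $G$ decreases at least linearly with the distance to that vertex. If $p=\infty$, only the edge $x=y$ is involved, and $(x_2,x_2)$ is the unique maximizer on it. Finally, (10) is the bound for $G$ on this edge. ∎

For every $c>0$, the sum $\sum_{\mathcal I}e^{-cd_M}$ is bounded uniformly in $M$ and $n$.

Put $\zeta=xH(t)/(Nt)$. Then $\omega(t,x)/t$ equals $\zeta^{1/\kappa}+\zeta^{\theta/(1+\theta)}$ under (P), and $\zeta^{1/\kappa}$ under (E). As $\theta/(1+\theta)\ge1/\kappa$,
$$\min\{1,\omega(t,x)/t\}\le2\big(xH(t)/(Nt)\big)^{1/\kappa}.\tag{11}$$
Define
$$\Delta(j,m)=t^{1/p}\min\{D_j^{-\alpha}t^{-1/r},\ \omega(t,m^\sharp)/t\}.$$
Under (P), (11) gives $\Delta\lesssim\Gamma_N$. Under (E), it gives both $\Delta\lesssim\Gamma_{N'}$ and $\Delta\lesssim L(t)^{(1+1/\eta)/2}\Gamma_n$. In the dense zone the power of $L(t)$ is absorbed by the exponential factor of Lemma 1, because $y_*=0$. Outside the critical zone we therefore have deterministic weights $w_{j,m}\ge1$ such that
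$$\Delta(j,m)\lesssim\rho_nw_{j,m}^{-2},\qquad\sum_{\mathcal I}w_{j,m}^{-1}\lesssim1.\tag{12}$$
In the critical zone $\Delta\lesssim\rho_n$, and we take $w_{j,m}=1$.

Let $\hat a$ be the empirical coefficients of the whole sample. Let $\check a$ minimize $\|\hat a-z\|_*$ under the constraints $|z_j|_r\le RD_j^{-\alpha}$, $j\in\mathcal J_n$, where
$$\|z\|_*=\max_{(j,m)\in\mathcal I}\frac{\|z_j\|_{(m)}}{w_{j,m}\,\omega(t,m^\sharp)}.$$
Put $W=\|\hat a-a\|_*$. Proposition 1 gives $\mathbb EW\lesssim\sum_{\mathcal I}w_{j,m}^{-1}$. The true coefficients satisfy the constraints, so $\|\check a-a\|_*\le2W$. By (2), (8) and (9), the estimator $\check f=\sum\check a_\lambda\varphi_\lambda$ satisfies
$$\|\check f-f\|_p\lesssim(1+W)\sum_{\mathcal I}w_{j,m}\Delta(j,m).$$
By (12), the expectation is $\lesssim\rho_n$ outside the critical zone. In the critical zone it is $\lesssim\rho_n\log^4n$. ∎

### 4.4. Proof of Theorem 1: lower bounds

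*First step: cluster processes.* Let $(f_\ell)_{\ell\ge1}$ be a finite family of nonnegative functions on the cube, whose sum $f$ is a continuous positive probability density. Put $T_k=\sum_{\ell>k}\int f_\ell$. For a small constant $c_0\le1/2$, we call the family *admissible* if:

- under (P), $T_k\le c_0k^{-\theta}$ for all $k\ge1$;
- under (E), only one length $\ell\ge2$ is used besides $1$, and $T_1\le c_0\exp(-2b\ell^\eta)$.

Let $\nu=\sum_\ell\ell^{-1}\int f_\ell$, so that $\nu\ge1/2$. Let $(\xi_u,\tau_u)_{u\in\mathbb Z}$ be independent pairs with density $f_\ell(x)/(\ell\nu)$ at $(x,\ell)$.

Consider the chain with states $(x,\ell,i)$, $1\le i\le\ell$, which moves at time $u$ to $(x,\ell,i+1)$ if $i<\ell$, and to $(\xi_u,\tau_u,1)$ otherwise. The density $f_\ell(x)/\ell$ is invariant, and we start the chain from it at time $0$, independently of the pairs. The first coordinate $(Y_u)$ has marginal density $f$. It consists of clusters, in each of which one location is repeated $\ell$ times.

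The sequence $(Y_u)$ is not Markov. The next lemma replaces it by Markov chains. For $1/\delta$ an integer, divide the cube into cells of side $\delta$. Given $Y$, draw the $Y_u^\delta$ independently and uniformly in the cells containing the $Y_u$.

**Lemma 2.** *Let $c_0$ be small enough, let $(f_\ell)$ be admissible, and fix $n$. As $\delta\to0$, the law of $(Y^\delta_1,\dots,Y^\delta_n)$ is within $o(1)$, in total variation, of a mixture of laws of stationary Markov chains on the cube. Each of these chains has stationary density $f$, satisfies A3, and has the properties listed at the end of Theorem 1.*

*Proof.* Let $W_u$ be the state at time $u$, with the location replaced by its cell. Restricted to the states of positive probability, $W$ is a finite, irreducible, aperiodic Markov chain. Denote its invariant law by $\varpi$. The states with $i=\ell$ form an atom of mass $\nu\ge1/2$.

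We first check A3 for $W$. Say that a time $u$ is *covered* if $i+\tau_i>u$ for some $i<u$. Let $q(k)$ be the probability that $k$ given consecutive times are all covered. Run two copies of the chain from independent stationary states, with the same pairs $(\xi_u,\tau_u)$. Once both initial clusters have ended, both copies start a new cluster at any uncovered time, and they agree from then on. With $k'=\lceil k/2\rceil$, this gives
$$\beta_k(W)\le2T_{k'}+q(k').\tag{13}$$
Also $\sum_{i\ge k}\mathbb P(\tau_0>i)=\mathbb E(\tau_0-k)_+\le2T_k$. In particular $q(1)\le2T_1$.

Under (P), we claim that $q(3k)\le q(k)^2+2T_k$. Indeed, the covering of $[1,k]$ depends only on the indices $i<k$. Outside an event of probability at most $2T_k$, these indices cover no point of $[2k+1,3k]$. That interval must then be covered by the remaining indices, which is an independent event of probability at most $q(k)$.

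Put $c_1=4\cdot3^\theta c_0$ and suppose $c_1\le3^{-\theta}/2$. By induction, $q(k)\le c_1k^{-\theta}$ when $k$ is a power of $3$. Since $q$ is nonincreasing, (13) gives (P) for $c_0$ small.

Under (E), times spaced $\ell$ apart are covered independently, and $T_{k'}=0$ for $k'\ge\ell$. Since $\eta\le1$, we have $2\ell^\eta\lceil k'/\ell\rceil\ge k^\eta$. Therefore
$$\beta_k(W)\le2(2T_1)^{\lceil k'/\ell\rceil}\le4c_0\exp(-bk^\eta),$$
which gives (E) for $c_0$ small.

We now encode $W$ in the cube. Let $\mu$ have density $f$, and let $J(w)$ be the cell of the state $w$. Take any partition $(E_w)$ of the cube with $E_w\subset J(w)$ and $\mu(E_w)=\varpi(w)$. Write $w(x)$ for the label of the set containing $x$. Given $W$, draw the $X_u$ independently from $\mu(\cdot\mid E_{W_u})$.

Since $X_u$ determines $W_u$, the sequence $X$ is a stationary Markov chain with density $f$. It has the same coefficients $\beta_k$ as $W$, and all the required properties. The density of $(X_1,\dots,X_n)$ with respect to $\mu^{\otimes n}$ is
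$$\frac{\mathbb P(W_1=w(x_1),\dots,W_n=w(x_n))}{\prod_u\varpi(w(x_u))}.\tag{14}$$

We choose the partition at random. Divide each cell $J$ into small subcubes. On each subcube, take a Borel map to $[0,1)$ that sends the normalized restriction of $\mu$ to the uniform law. Add to it a uniform random shift modulo $1$, independently for different subcubes. Cut $[0,1)$ into intervals of lengths $\varpi(w)/\mu(J)$, one for each $w$ with $J(w)=J$, and label each point by the interval containing its image. Every realization satisfies $\mu(E_w)=\varpi(w)$.

If $x_1,\dots,x_n$ lie in distinct subcubes, their labels are independent, with probabilities $\varpi(w)/\mu(J)$. Writing $J_u$ for the cell of $x_u$, the average of (14) is then
$$\frac{\mathbb P(Y_1\in J_1,\dots,Y_n\in J_n)}{\prod_u\mu(J_u)}.$$
This is the density of the sequence obtained by redrawing each $Y_u$ from $\mu$ conditioned on its cell. For that sequence, the probability that two points share a subcube tends to zero as the subcubes shrink. Its law is thus arbitrarily close to the mixture.

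Finally, $f$ is uniformly continuous and bounded below. So $\mu(\cdot\mid J)$ approaches the uniform law on $J$ in total variation, uniformly in $J$, as $\delta\to0$. ∎

The passage from $Y$ to $Y^\delta$ does not depend on $(f_\ell)$. Applying Lemma 2 to the bounded loss $\min(1,\|\hat f-f\|_p)$ and letting $\delta\to0$, we see that it suffices to prove the lower bounds for this loss, on a finite set of admissible cluster processes whose densities satisfy A2 and A4.

*Second step: perturbations.* Choose a level $j\ge1$, write $D=D_j$, and take $m$ functions $\varphi_\lambda$ of this level with disjoint supports. The union $U$ of these supports has volume at most $C_0t$. Let $\sigma>0$ be at most a fixed negative power of $n$. For $z\in\{0,\sigma\}^m$, put $g_z=\sum z_\lambda\varphi_\lambda$ and
$$f_\ell=h_\ell\mathbf 1_U+g_z/|\mathcal L|\quad(\ell\in\mathcal L),\qquad f_1=1-\sum_{\ell\in\mathcal L}h_\ell\mathbf 1_U.$$
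Then $f=1+g_z$. With $c$ a small constant, the lengths $\mathcal L$ and the heights $h_\ell$ are as follows.

| Case | $\mathcal L$ | $h_\ell$ |
|---|---|---|
| (P), $\theta>1$ | the single length $\lceil2t^{-1/\theta}\rceil$ | $c$ |
| (P), $\theta=1$ | the powers of $2$ in $[2/t,\,1/(\sigma t)]$ | $c/(t\ell)$ |
| (P), $\theta<1$ | the single length $\lfloor c(\sigma t)^{-1/\theta}\rfloor$ | $2C_0\sigma$ |
| (E) | the single length $\max(2,\lfloor c\log^{1/\eta}(1/t)\rfloor)$ | $c$ |

For large $n$, all these lengths are at least $2$, $\sum h_\ell\le1/2$, and $C_0\sigma/|\mathcal L|\le h_\ell/2$. Thus $f_\ell\ge h_\ell/2$ on $U$, and $1/2\le f\le2$.

As $\int g_z=0$, neither $\nu$ nor $T_k$ depends on $z$. The bound $T_k\le C_0t\sum_{\ell>k}h_\ell$ shows that the family is admissible in each case, for $c$ small.

Put $I=|\mathcal L|^{-2}\sum_{\ell\in\mathcal L}(\ell h_\ell)^{-1}$. In the four cases, $I$ is at most a constant times
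$$t^{1/\theta},\qquad t/\log n,\qquad\sigma^{1/\theta-1}t^{1/\theta},\qquad1/H(t),$$
respectively. Hence $nI\sigma^2\lesssim N\sigma^\kappa/H(t)$ always.

Let $z$ and $z'$ differ in at most two coordinates, so that $\|g_z-g_{z'}\|_2^2\le2\sigma^2/D$. The $\chi^2$ divergence between the two laws of one pair $(\xi_u,\tau_u)$ is at most $4I\|g_z-g_{z'}\|_2^2$. For the initial state it is at most
$$2|\mathcal L|^{-2}\sum_\ell h_\ell^{-1}\,\|g_z-g_{z'}\|_2^2\lesssim\sigma/D.$$
The observations are a function of the initial state and $n$ independent pairs. Their laws $\mathbb P_z$ therefore satisfy
$$\mathrm{KL}(\mathbb P_{z'},\mathbb P_z)\le\log\big(1+\chi^2(\mathbb P_{z'},\mathbb P_z)\big)\le C\,\frac{N\sigma^\kappa}{DH(t)}+o(1).\tag{15}$$

*Third step: choice of the parameters.* Let $c'>0$ be a small constant.

- Take $D\asymp N^{1/(\kappa\alpha+1)}$, $m\asymp D$ and $\sigma=c'D^{-\alpha}$. All the densities $1+g_z$ satisfy A4, and (15) is bounded. By (2), the $L^p$ loss dominates a constant times the loss $|\cdot|_1$ on level $j$. Assouad's lemma gives $\mathcal R_n\gtrsim\sigma\asymp N^{-\gamma_1}$.

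- Under (P), take $m=1$, $D\asymp N^{1/(\kappa(\alpha-1/r)+1+1/\theta)}$ and $\sigma=c'D^{1/r-\alpha}$. Both densities satisfy A4. Here $H(t)=D^{1/\theta}$, so (15) is bounded. By (2), their distance is $\gtrsim\sigma D^{-1/p}$. Le Cam's lemma gives $\mathcal R_n\gtrsim N^{-\gamma_2}$.

- Under (E), take $D\asymp(N')^{1/(2(\alpha-1/r)+1)}$, $m=\lfloor\sqrt D\rfloor$ and $\sigma=c'D^{1/r-\alpha}$. Use the $m$ vectors $z$ with one nonzero coordinate. The densities satisfy A4 and are at mutual distances $\gtrsim\sigma D^{-1/p}$. Now $H(t)\asymp(\log n)^{1/\eta}$, so (15) is at most $Cc'^2\log n+o(1)\le\frac14\log m$. Fano's lemma gives $\mathcal R_n\gtrsim(N')^{-\gamma_2}$.

Together these give $\mathcal R_n\gtrsim\rho_n$ in every zone. ∎

### 4.5. Proof of Theorem 2

*First step: the preliminary estimate.* We show that $y_j-a_j\in\mathcal K_j$ for all $j\in\mathcal J_n$, outside an event whose probability is bounded as in (4). By Berbee's coupling, we may take the $Q$ blocks to be independent, at a cost $Q\bar\beta_{n'}$ in probability.

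Fix $j$ and $m$, and put $Z_k=\hat a_j^{(k)}-a_j$. The concatenation of the independent blocks has length at least $n/4$. It satisfies the hypothesis of Proposition 1, since its past and its future share at most one block. Applying the proposition to this sequence and to a single block gives
$$\mathbb E\Big\|\frac1Q\sum_kZ_k\Big\|_{(m)}\le C\omega(t,m^\sharp),\qquad\max_{u\in U_m}\mathbb E|\langle u,Z_1\rangle|\le C\omega(t,\log n).$$

Let $\epsilon=\Omega_j(m)/4$ and $\chi(x)=\min\{1,(|x|/\epsilon-1)_+\}$. This function is $1/\epsilon$-Lipschitz and satisfies $\mathbf 1_{|x|\ge2\epsilon}\le\chi(x)\le|x|/\epsilon$. Put
$$S=\max_{u\in U_m}\frac1Q\sum_k\chi(\langle u,Z_k\rangle).$$
Symmetrization, contraction and desymmetrization give
$$\mathbb ES\le\frac1\epsilon\max_{u\in U_m}\mathbb E|\langle u,Z_1\rangle|+\frac4\epsilon\,\mathbb E\Big\|\frac1Q\sum_kZ_k\Big\|_{(m)}\le\frac{16C}K\le\frac14$$
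for $K\ge K_0=64C$. The bounded differences inequality then gives $\mathbb P(S\ge1/2)\le e^{-Q/8}$.

If $S<1/2$, then $|\operatorname{median}_k\langle u,Z_k\rangle|\le\Omega_j(m)/2$ for every $u\in U_m$. Take a union bound over the $O(n)$ pairs $(j,m)$. Outside an event of probability $Cn^{1-k_0/8}$, the contrast (3) is at most $1/2$ at $a_j$, and hence also at $y_j$. Subtracting the two medians gives $y_j-a_j\in\mathcal K_j$.

*Second step: shrinkage.* Set $\Omega_j(0)=0$. The sequence $m\mapsto\Omega_j(m)$ is nondecreasing and concave. Under (P), it is a positive combination of powers of $m$ with exponents in $[0,1]$. Under (E), it is a positive combination of $tL(t)^{(1+1/\eta)/2}$ and $(tL(t)^{1/\eta})^{1/2}$, and $tL(t)^q$ is nondecreasing and concave on $(0,1]$ for $1\le q\le1+1/\eta$.

The next lemma is a least majorization property of the kind studied by Veinott (1971).

**Lemma 3.** *If $y-a\in\mathcal K_j$, then $\|y-\Pi_jy\|_{(m)}\le\|a\|_{(m)}$ for all $m$.*

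*Proof.* Put $z=\Pi_jy$, $w=y-z$ and $e_\lambda=\operatorname{sign}w_\lambda$. For $x\ge0$, let $A_x=\{\lambda:|w_\lambda|>x\}$.

Rank the $|w_\lambda|$ in decreasing order. Define $z'_\lambda=e_\lambda D_j(\Omega_j(i)-\Omega_j(i-1))$, where $i$ is the rank of $\lambda$. By concavity, $z'\in\mathcal K_j$. The characterization of the projection gives $\sum w_\lambda z_\lambda\ge\sum w_\lambda z'_\lambda$, that is,
$$\int_0^\infty\sum_{\lambda\in A_x}e_\lambda z_\lambda\,dx\ge\int_0^\infty D_j\Omega_j(|A_x|)\,dx.$$
Since $z\in\mathcal K_j$, the left integrand never exceeds the right one. Both are right-continuous step functions, so they are equal for every $x\ge0$. Using $y-a\in\mathcal K_j$, we obtain
$$\sum_\lambda(|w_\lambda|-x)_+=\sum_{\lambda\in A_x}(e_\lambda y_\lambda-x)-D_j\Omega_j(|A_x|)\le\sum_{\lambda\in A_x}(e_\lambda a_\lambda-x)\le\sum_\lambda(|a_\lambda|-x)_+.$$
We conclude with the identity $D_j\|w\|_{(m)}=\min_{x\ge0}\{mx+\sum_\lambda(|w_\lambda|-x)_+\}$. ∎

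On the event of the first step, we also have $\tilde a_j-a_j=(y_j-a_j)-\Pi_jy_j\in2\mathcal K_j$. With Lemma 3, this yields
$$\|\tilde a_j-a_j\|_{(m)}\le2\min\{\|a_j\|_{(m)},\ \Omega_j(m)\}\qquad\text{for all }j\in\mathcal J_n\text{ and all }m.$$

*Third step: summation.* Truncation to $[0,F]$ does not increase the loss. By (2), (8), (9) and (11), on the same event,
$$\|\tilde f-f\|_p\lesssim\sum_{\mathcal I}(\Delta+\Delta')+o(\rho_n),$$
where
$$\Delta'(j,m)=t^{1/p}\min\big\{D_j^{-\alpha}t^{-1/r},\ (t^{-1-1/\theta}/N')^{1/\kappa}\big\}.$$
Since $1/t\le D_j$, we have $\Delta+\Delta'\lesssim\Gamma_{N'}$. Lemma 1 gives the stated bounds in the sparse and critical zones.

In the dense zone, $\sum\Delta\lesssim N^{-\gamma_1}$ by (12). Moreover $D_j^{-\alpha}\le t^\alpha$, so (10) gives
$$\sum_{\mathcal I}\Delta'\lesssim(N')^{-\min(\gamma_2,1/\kappa)}\log^2n=o(N^{-\gamma_1}).$$
This proves (4).

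The loss is always at most $F$. Since $\gamma<1/\kappa\le\min\{1/2,\theta/(1+\theta)\}$ under (P), and $\gamma<1/2$ under (E), the right side of (4) is $o(\tilde\rho_n)$. The bound in expectation follows. ∎

### 4.6. Proof of Theorem 3

*First part.* We use the constrained risk argument of Lepski (1990) and Brown and Low (1996). In the construction of Section 4.4, take
$$m=1,\qquad D\asymp(N')^{1/(\kappa(\alpha-1/r)+1+1/\theta)},\qquad\sigma=c'D^{1/r-\alpha}.$$
Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $(Y_1^\delta,\dots,Y_n^\delta)$ for the two densities $1$ and $1+g$. Then $\|g\|_p\gtrsim c'(N')^{-\gamma_2}$. By (15), for $c'$ small enough,
$$1+\chi^2(\mathbb P_1,\mathbb P_0)\le2n^{Cc'^\kappa}\le2n^{(\gamma'-\gamma_2)/2}.$$

Let $\mathcal E=\{\|\hat f-1\|_p\ge\|g\|_p/2\}$, and take $\delta$ small enough, depending on $n$. The hypothesis on $\hat f$, Markov's inequality and Lemma 2 give $\mathbb P_0(\mathcal E)=O(n^{-(\gamma'-\gamma_2)})$. By the Cauchy–Schwarz inequality,
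$$\mathbb P_1(\mathcal E)^2\le\big(1+\chi^2(\mathbb P_1,\mathbb P_0)\big)\,\mathbb P_0(\mathcal E)\to0.$$
Outside $\mathcal E$, the loss at $1+g$ is at least $\|g\|_p/2$. A second application of Lemma 2 gives the result.

*Second part.* We place part of the stationary mass in clusters that are unlikely to be observed. Fix a smooth function $\phi:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$ and equal to $1$ on some ball. Put
$$D=n^{\frac\theta{(1+\theta)(\alpha-1/r+1)}},\qquad\sigma=c'D^{1/r-\alpha},\qquad g(x)=\sigma\phi(D^{1/d}x).$$
By the scaling of Besov norms, $\|g\|_{s,r}\lesssim c'$. Moreover $\varepsilon:=\int g\asymp c'n^{-\theta/(1+\theta)}$.

Take $\ell=\lceil n^{1/(1+\theta)}\rceil$, $f_\ell=g$ and $f_1=1-g$. For $c'$ small, this family is admissible, and its marginal density is $1$. The probability that the initial cluster or one of the first $n$ pairs has length $\ell$ is at most
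$$\varepsilon+2n\varepsilon/\ell\le1/2.$$
Conditionally on the complementary event, $Y_1,\dots,Y_n$ are independent with density $f'=(1-g)/(1-\varepsilon)$. This density satisfies A2 and A4 for $c'$ small.

By Lemma 2 and the continuity of $f'$, some mixture of chains of $\mathcal U$ is therefore within total variation distance $2/3$ of an independent sample of size $n$ from $f'$.

On the set where $g=\sigma$, which has volume $\asymp1/D$, we have $|f'-1|\ge\sigma-\varepsilon\ge\sigma/2$. Hence
$$\|f'-1\|_p\gtrsim\sigma D^{-1/p}\asymp n^{-\gamma_3}.$$
Le Cam's lemma completes the proof. ∎
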